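# The Minimax Risk of Domain Adaptation for Linear Classifiers Is a PAC-Bayesian Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the smallest target risk that can be guaranteed when a linear classifier is learned from source labels. One input coordinate is assumed to have a conditional density bounded above and below. The other coordinates have arbitrary source and target distributions. Without label noise, the minimax risk is the target disagreement of an explicit Gaussian posterior under a least favourable prior, and the formula extends to noisy labels. It holds in every dimension and for every sample size, with no logarithmic loss. We also construct a posterior for which the unknown term of the PAC-Bayesian bound of Germain et al. [4] is controlled by the two observable terms.

## 1 Introduction

In domain adaptation (DA), the labels come from a source distribution and the classifier is judged on a target distribution. Classical bounds compare the two through the worst pair of hypotheses [1, 2]. Germain et al. [3, 4] replaced this worst case by an average under a posterior. Their analysis leaves two questions. Is an average disagreement the true measure of the difficulty of DA, or only an upper bound? Can a learner control the remaining term $\lambda_\rho$, which depends on the target labels?

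We answer both questions for classifiers $\operatorname{sign}(w\cdot u-b)$ with $|w|\le1$, when the domains share the labelling rule and the coordinate $b$ is regularly distributed. Given $m$ noiseless source examples $(u_i,b_i,y_i)$, the minimax target risk is of order

$$\sup_{K\succ0,\ \operatorname{tr}K\le1}\ \mathop{\mathbf E}_{u\sim\text{target}}\sqrt{u^\top\,\mathbf E\Big(K^{-1}+\sum_{i=1}^m\frac{u_iu_i^\top}{b_i^2}\Big)^{-1}u}\,.$$

In other words, a label is worth as much as a real-valued measurement of $w\cdot u_i$ whose noise level is the margin of the example. The proof shows that this information is carried, up to a constant factor, by single examples and by nearly parallel pairs.

Section 2 describes the setting. Section 3 recalls the bound of [4] and later work. Section 4 contains the new results.

## 2 PAC-Bayesian Setting for Linear Classifiers

An input is a pair $(u,b)$, with $u$ in the unit ball of $\mathbb R^d$ and $b\in[-2,2]$. The voters are $h_v(u,b)=\operatorname{sign}(v\cdot u-b)$ for $v\in\mathbb R^d$. The source and target domains $P_s,P_t$ have input marginals $D_s,D_t$. The corresponding laws of $u$ are $\mu_s,\mu_t$.

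**Definition 1.** A marginal is *$\kappa$-regular* if, given $u$, the coordinate $b$ has a density $f(b|u)\in[\frac1{4\kappa},\frac\kappa4]$ on $[-2,2]$.

We assume that both marginals are $\kappa$-regular. Such conditions are usual for special regressors [16] and boundary fragments [17]. Nothing is assumed about $\mu_s$ and $\mu_t$. They may be discrete or mutually singular, and $u$ may be any feature map.

In both domains, the label is

$$y=\operatorname{sign}(w\cdot u+\tau\zeta-b),$$

where $w$ is unknown, $|w|\le1$, and $\tau\in[0,1]$ is known. The noise $\zeta\in[-1,1]$ is symmetric and independent of the input. Its distribution function $F$ is $C^1$, with $F'(0)>0$ and $F'^2\le C_FF(1-F)$. The triangular law is an example. The realizable case is $\tau=0$.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $\kappa$ and $F$. We write $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\mathbf E_t$ denotes expectation over $u\sim\mu_t$.

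**Definition 2.** The minimax target risk is

$$\mathfrak M_m=\inf_{\hat h}\ \sup_{|w|\le1}\ \mathbf E\big[R_{P_t}(\hat h)-R_{P_t}(h_w)\big].$$

Here $R_P$ is the 0-1 risk. The infimum is over all randomized learners that receive $S\sim P_s^m$ and know both marginals.

A learner may output any classifier, including a majority vote or a draw from a posterior. Proposition 8 replaces knowledge of the marginals by unlabelled samples.

Let $\ell(t)=\sqrt{\tau^2+t^2}-\tau$. This function is convex, $s\mapsto\ell(\sqrt s)$ is concave, and $\ell(kt)\le k^2\ell(t)$ for $k\ge1$.

**Lemma 1.** *For a classifier $h$, let $t_h(u)=\frac12\int_{-2}^2h(u,b)\,db$. Then*

$$R_{P_t}(h)-R_{P_t}(h_w)\ge c\,\mathbf E_t\,\ell(t_h(u)-w\cdot u),\qquad R_{P_t}(h_v)-R_{P_t}(h_w)\le C\,\mathbf E_t\,\ell((v-w)\cdot u).$$

*Proof.* Given $u$, the excess risk is the integral over $\{b:h\ne h_w\}$ of a weight of order $\min(1,|w\cdot u-b|/\tau)$. This set has measure at least $|t_h(u)-w\cdot u|$. Over a set of measure $t$, the integral is at least $c\min(t,t^2/\tau)\asymp\ell(t)$. For $h=h_v$, the set lies between $v\cdot u$ and $w\cdot u$. ∎

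## 3 Earlier Domain Adaptation Bounds

Let $G_\rho$ be the Gibbs classifier of a posterior $\rho$. Draw two independent voters from $\rho$. We write $\mathrm d_t(\rho)$ for the probability that they disagree on a target example, and $\mathrm e_t(\rho)$ for the probability that both err. The source quantities are $\mathrm d_s(\rho)$ and $\mathrm e_s(\rho)$, and $\operatorname{dis}_\rho=|\mathrm d_t(\rho)-\mathrm d_s(\rho)|$. On each domain, the Gibbs risk equals $\frac12\mathrm d+\mathrm e$.

**Theorem 2** (Germain et al. [4]). *For every $\rho$,*

$$R_{P_t}(G_\rho)\le R_{P_s}(G_\rho)+\tfrac12\operatorname{dis}_\rho+\lambda_\rho,\qquad\lambda_\rho=|\mathrm e_t(\rho)-\mathrm e_s(\rho)|.$$

*If $P_t\ll P_s$, then $\lambda_\rho\le\sqrt{\chi^2(P_t\|P_s)\,\mathrm e_s(\rho)}$.*

The same authors later used other moments of the density ratio [5]. Hanneke and Kpotufe [6, 7] obtained rates that are optimal in the worst case over pairs of domains with a given exponent or modulus of transfer. These rates need not be optimal for a given pair (see Section 4.6). Chen and Feng [8] give minimax rates for a structured family of tilted boundaries in fixed dimension.

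Rates for a given pair are known in smooth models. Ge et al. [9] express them through Fisher information matrices, beyond a sample size threshold. Closest to our formula are those of Pathak, Wainwright and Xiao [10] and Liu et al. [11] for linear regression on an ellipsoid. The supremum over prior covariances comes from these works, and the expectation of an inverse random matrix appears in [10].

Noiseless classification has no Fisher information. Its relation to the noisy regime has been studied for Gaussian designs [12, 13], and non-regular models have been studied in fixed dimension [14, 15]. We know of no published characterization for arbitrary designs with dimension-free constants.

## 4 New Results

### 4.1 The Minimax Target Risk

For source inputs $(u_i,b_i)_{i\le m}$ and a matrix $K\succ0$, let

$$H(w)=\sum_{i=1}^m\frac{u_iu_i^\top}{(w\cdot u_i-b_i)^2+\tau^2},\qquad\Gamma_K=\mathbf E\big(K^{-1}+H(0)\big)^{-1}.$$

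**Theorem 3.** *For all $d,m\ge1$, all $\tau\in[0,1]$ and all $\kappa$-regular marginals,*

$$\mathfrak M_m\ \asymp\ \Delta_m:=\sup_{K\succ0,\ \operatorname{tr}K\le1}\ \mathbf E_t\,\ell\big(\|u\|_{\Gamma_K}\big).$$

To interpret this, take $\tau=0$. The matrix $(K^{-1}+H(0))^{-1}$ is the covariance of the posterior that minimizes

$$\mathrm{KL}\big(\rho\,\|\,\mathcal N(0,K)\big)+\frac12\sum_i\mathop{\mathbf E}_{v\sim\rho}\frac{(v\cdot u_i)^2}{b_i^2}.$$

The sum is Chebyshev's bound on the expected number of source examples on which a voter differs from $h_0$. Moreover, $\mathrm d_t(\mathcal N(0,\Gamma_K))\asymp\mathbf E_t\|u\|_{\Gamma_K}$. Thus $\Delta_m$ is a target disagreement, and it involves no labels.

The proof compares both sides of Theorem 3 with a deterministic matrix $\Sigma$. It occupies Sections 4.2 to 4.5.

We use three standard facts about a Poisson process $(p_i)$ with intensity $\Theta$ [18, Chapters 4 and 12]. The first is Mecke's formula: the expectation of a sum over the points equals the $\Theta(dp)$-integral of the expected summand when $p$ is added to the process. Second, $\sum_ig(p_i)$ has mean $\int g\,d\Theta$ and variance $\int|g|^2d\Theta$. Third, for symmetric $f$, the sum $\sum_{i\ne j}f(p_i,p_j)$ has mean $\iint f\,d\Theta\,d\Theta$ and variance

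$$4\int\Big|\int f(p,p')\,\Theta(dp')\Big|^2\Theta(dp)+2\iint|f|^2\,d\Theta\,d\Theta.\tag{1}$$

### 4.2 A Second-Order Fixed Point

Fix $0\prec K\preceq I$ and put $n=m/(640\kappa)$. Given $\Sigma\succ0$, attach to each $u\ne0$ the mark

$$z=(a,\sigma)=\big(\pm u/\|u\|_\Sigma,\ \tau/\|u\|_\Sigma\big),$$

with a uniform random sign. Let $\nu$ be the image of the measure $n\|u\|_\Sigma\,\mu_s(du)$. For two marks, set

$$\delta=\|a-a'\|_\Sigma+\sigma+\sigma',\qquad\Lambda=\log_+\frac1{4\delta}.$$

Define

$$N_1=\int\frac{aa^\top}{1+\sigma}\,d\nu,\qquad N_2=\iint\Lambda\,(a-a')(a-a')^\top d\nu\,d\nu.$$

Pairs with $\delta=0$ are omitted. They have $a=a'$, so this convention makes the integrand continuous.

**Lemma 4.** *There is a matrix $\Sigma$ with $(3+3n)^{-8}K\preceq\Sigma\preceq K$ and*

$$\Sigma^{-1}=K^{-1}+N_1+N_2.\tag{2}$$

*Proof.* Change coordinates so that $K=I$. We still have $|u|\le1$. Let $\epsilon=(3+3n)^{-8}$ and suppose that $\epsilon I\preceq\Sigma\preceq I$. Then $N_1\preceq n\epsilon^{-1/2}I$. Also,

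$$\|u\|_\Sigma\|u'\|_\Sigma\,|a-a'|^2\le4\epsilon^{-1/2},\qquad\Lambda\le\tfrac12\log\tfrac1\epsilon+\log_+\tfrac1{|a-a'|}.$$

Hence $N_2\preceq n^2(2\epsilon^{-1/2}\log\frac1\epsilon+1)I\preceq9n^2\epsilon^{-3/4}I$, and so $I+N_1+N_2\preceq\epsilon^{-1}I$.

The map $\Sigma\mapsto(I+N_1+N_2)^{-1}$ therefore preserves the compact convex set $\{\epsilon I\preceq\Sigma\preceq I\}$. It is continuous by dominated convergence, and Brouwer's theorem applies. ∎

Without the prior, the noise and $N_2$, Equation (2) defines the $\ell_1$ Lewis position [19, 20]. Section 4.6 shows that $N_2$ cannot be dropped.

The next two proofs use *normalized coordinates*: $u\to\Sigma^{1/2}u$ and $w\to\Sigma^{-1/2}w$. In these coordinates $\Sigma=I$, $|a|=1$ and $K^{-1}+N_1+N_2=I$.

### 4.3 Learning from Pairs of Examples

**Proposition 5.** *There is an estimator $\hat w$, depending only on $S$, $D_s$, $\tau$ and $K$, with the following property. For every prior on the unit ball with $\mathbf E\,ww^\top\preceq2K$,*

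$$\mathbf E\,(\hat w-w)(\hat w-w)^\top\preceq C\,\Sigma.$$

The statistic $Z_1$ below is a version of Lewbel's estimator [16]. Pairwise comparisons of labels go back at least to Han [21]. Here they are weighted so that their mean is exactly linear.

*Proof.* We use normalized coordinates and write $N=N_1+N_2$.

**Step 1: an unbiased statistic.** Let $v$ be a random vector with $\mathbf E\,vv^\top\preceq I$. Independently, let $(z_i,\beta_i)$ be a Poisson process with intensity $A\,\nu\otimes d\beta$, where $\beta\in\mathbb R$ and $A=80$. Its labels are $y_i=\operatorname{sign}(\xi_i-\beta_i)$, where $\xi_i=a_i\cdot v+\sigma_i\zeta_i/t$ for some $t\ge1$.

For each pair of marks, let $\phi(s)=\frac1{2|s|}\mathbf I[4\delta\le|s|\le1]$. This function is even and has integral $\Lambda$. Define

$$Z_1=\frac1A\sum_i\frac{a_i}{1+\sigma_i}\,\frac{y_i+\operatorname{sign}\beta_i}2,\qquad Z_2=\frac1{A^2}\sum_{i\ne j}(a_i-a_j)\,\phi_{ij}(\beta_i-\beta_j)\,\frac{y_i-y_j}2.$$

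We claim that $Z=Z_1+Z_2$ satisfies

$$\mathbf E[Z|v]=Nv,\qquad\mathbf E\operatorname{Cov}(Z|v)\preceq N/4.\tag{3}$$

As a function of $\beta$, $(y+\operatorname{sign}\beta)/2$ has integral $\xi$, and its square has integral $|\xi|$. Since $\mathbf E|\xi|\le1+\sigma$, the statistic $Z_1$ has conditional mean $N_1v$ and expected conditional covariance at most $N_1/A$.

For a pair, put $q=\xi-\xi'$, so that $\mathbf E|q|\le\delta$. Fix $s=\beta-\beta'$. Then $(y-y')/2$ has $\beta'$-integral $q-s$, and its square has integral $|q-s|$. Since $\int\phi(s)(q-s)\,ds=\Lambda q$, we obtain $\mathbf E[Z_2|v]=N_2v$.

For the second term of (1), we have

$$\mathbf E\int\phi(s)^2|q-s|\,ds\le\frac{\Lambda\,\mathbf E|q|}{8\delta}+\frac\Lambda2\le\Lambda.$$

For the first term, let $\Phi(x)=\int_x^\infty\phi$ and $J=\int\phi(\beta-\beta')\,\mathbf I[y\ne y']\,d\beta'$. Writing $x=\xi-\beta$, we have $J=\Phi(|x|-q\operatorname{sign}x)$. Now $\Phi\le\Lambda$ everywhere, and $\Phi(x)\le\frac12\min(\Lambda,\log_+\frac1x)$ for $x>0$. Therefore

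$$\mathbf E\int J^2\,d\beta\le\delta\Lambda^2+\Lambda/2\le\Lambda.$$

If $\Lambda>0$, then $a\cdot a'\ge31/32$ and $\sigma'\le1/4$. Since $N_1\preceq I$, it follows that $\nu\{z':\Lambda>0\}\le2$ for each $z$. Cauchy–Schwarz in $(z',\zeta')$ and (1) give

$$\mathbf E\operatorname{Cov}(Z_2|v)\preceq(8/A+2/A^2)N_2.$$

Thus $\mathbf E\operatorname{Cov}(Z|v)\preceq20N/A$, which proves (3).

**Step 2: iteration.** Suppose that we observe labelled examples forming a Poisson process with intensity $40n\,\mu_s\otimes db$, where $b$ ranges over $\mathbb R$. Divide each input by $\|u\|_\Sigma$ and multiply each labelled example by a random sign. The intensity becomes $40\,\nu\otimes d\beta$.

Choose $j\ge2$ with $2K\preceq4^jI$. Extract independent batches with intensities $(80/t)\,\nu\otimes d\beta$, for $t=2^j,2^{j-1},\dots,4$. Start from $\hat w=0$ and $P=2K$. With $e=w-\hat w$, we maintain before batch $t$ the invariant

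$$\mathbf E\,ee^\top\preceq P,\qquad P\preceq2K,\qquad P\preceq t^2I.$$

Replace each $\beta$ in the batch by $(\beta-a\cdot\hat w)/t$. This gives the situation of Step 1 with $v=e/t$. Perform the Kalman update

$$P'=(P^{-1}+4N/t^2)^{-1},\qquad\hat w'=\hat w+(4/t)P'Z.$$

The new error is $P'P^{-1}e-(4/t)P'(Z-Nv)$. By (3), its second moment is at most $P'(P^{-1}+4N/t^2)P'=P'$. Moreover, $P'^{-1}\succeq K^{-1}/2+4N/t^2\succeq4I/t^2$. The invariant is preserved, and at the end $\mathbf E\,ee^\top\preceq4I$.

**Step 3: simulation from $S$.** Draw $M\sim\mathrm{Poisson}(m/4)$. Keep each of the first $M$ examples with probability $1/(4\kappa f_s(b|u))$. This gives intensity $40n\,\mu_s\otimes db$ on $|b|\le2$. Examples with $|b|>2$ can be simulated, because their label is $-\operatorname{sign}b$.

If $M>m$, output $0$. This event is independent of $w$ and has probability at most $e^{-m/2}$. The total second moment is at most $4\Sigma+2e^{-m/2}K$, which is at most $C\Sigma$ by Lemma 4. ∎

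### 4.4 Pairs Carry All the Information

We now show that groups of three or more examples improve the precision by at most a constant factor. Jensen's inequality does not suffice, since $H(w)$ is not integrable when $\tau=0$.

**Proposition 6.** *For every $|w|\le1$ and $\theta\in\mathbb R^d$, with probability at least $3/4$,*

$$\theta^\top\big(\Sigma^{-1}+H(w)\big)^{-1}\theta\ge c\,\|\theta\|_\Sigma^2.$$

*In particular, $\Gamma_K\succeq c\,\Sigma$.*

*Proof.* We use normalized coordinates and take $|\theta|=1$.

**Step 1: reduction to a test vector.** We have $H(w)=\sum_ia_ia_i^\top/(s_i^2+\sigma_i^2)$, where $s_i=|w\cdot u_i-b_i|/|u_i|$.

A $\mathrm{Poisson}(4m)$ variable is at least $m$ with probability at least $1-e^{-3}$. On this event, we can embed the points $(z_i,s_i)$ in a Poisson process with intensity $B\,\nu\otimes ds$ on $s>0$, where $B=2\kappa m/n$ is a constant. Put $r=Bs+\sigma$. Then

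$$H(w)\preceq2B^2\tilde H,\qquad\tilde H=\sum_i\frac{a_ia_i^\top}{r_i^2}.$$

The points $p_i=(z_i,r_i)$ have intensity $\nu_r(dz)\,dr$, where $\nu_r$ is the restriction of $\nu$ to $\{\sigma<r\}$. For $r\le1$, we have $\int aa^\top d\nu_r\preceq2I$.

For each $\varepsilon\le64^{-24}$, we construct a random vector $v$ such that

$$\mathbf E|v-\theta|^2\le C\varepsilon,\qquad\mathbf E\,v^\top\tilde Hv\le C/\varepsilon,\tag{4}$$

with $C$ absolute. This suffices, because

$$\theta^\top(I+\tilde H)^{-1}\theta\ge\frac{(\theta\cdot v)^2}{|v|^2+v^\top\tilde Hv}.$$

For a small fixed $\varepsilon$, Markov's inequality bounds the right side below by a constant with probability at least $4/5$.

**Step 2: one block.** Consider the points with $r\in(\beta',\beta]$, where $\beta\le\varepsilon$. Let $\Theta$ be their intensity. Then $\int aa^\top d\Theta\preceq2\beta I$. Consequently, for scalar $g$,

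$$\Big|\int a\,g\,d\Theta\Big|^2\le2\beta\int g^2\,d\Theta.\tag{5}$$

Put $\eta=\beta^{1/16}$. For a pair $p,p'$, write $\gamma=a\cdot a'$, and call the pair *close* if $1-\gamma^2<\eta^2$. If the pair is not close, let $\Pi_{pp'}$ be the orthogonal projection onto $\{a,a'\}^\perp$. If it is close, let $\Pi_{pp'}$ project onto the orthogonal complement of the one vector whose $r$ is smaller.

We combine these projections by inclusion–exclusion, truncated at order two:

$$X_{pp'}=\Pi_{pp'}-I+aa^\top+a'a'^\top,\qquad\mathcal X=\sum_{i<j}X_{p_ip_j},\qquad T=I-\sum_ia_ia_i^\top+\mathcal X.$$

A superscript $+p$ means that the point $p=(z,r)$ is added. We claim that, for every unit vector $x$ and every $r$ in the block,

$$\mathbf E|\mathcal Xx|^2\le C\beta^{7/4},\qquad\mathbf E|(T-I)x|^2\le C\beta,\qquad\int\mathbf E|(T^{+p}-T)x|^2\,\nu_r(dz)\le C.\tag{6}$$

To prove this, write $X_{pp'}x=a\,\alpha(p,p')+a'\alpha(p',p)$. For a close pair, $\alpha(p,p')=(a\cdot x)\mathbf I[r>r']$. Otherwise, $\alpha(p,p')=(\gamma\,a'\cdot x-\gamma^2a\cdot x)/(1-\gamma^2)$. In both cases,

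$$|\alpha(p,p')-\gamma\,a'\cdot x|\le\eta^{-2}\gamma^2\big(|a\cdot x|+|a'\cdot x|\big).\tag{7}$$

We have $\int\gamma^2\,\Theta(dp')\le2\beta$ and $\int\gamma^2\,\nu_r(dz)\le2$. Hence each of $\alpha(p,p')^2$, $\alpha(p',p)^2$ and $|X_{pp'}x|^2$ has $(\nu_r\otimes\Theta)$-integral at most $C\eta^{-4}\beta$.

Let $\bar\alpha(p)=\int\alpha(p,p')\,\Theta(dp')$. The term $\gamma\,a'\cdot x$ contributes the inner product of $a$ with a fixed vector of norm at most $2\beta$. For the remainder in (7), apply Cauchy–Schwarz with the measure $\gamma^2\,\Theta(dp')$. This gives $\int\bar\alpha^2\,d\nu_r\le C\eta^{-4}\beta^2$. Together with (5), we obtain

$$\int\Big|\int X_{pp'}x\,\Theta(dp')\Big|^2\nu_r(dz)\le C\eta^{-4}\beta^2,\qquad\Big|\iint X_{pp'}x\,d\Theta\,d\Theta\Big|^2=4\Big|\int a\bar\alpha\,d\Theta\Big|^2\le C\eta^{-4}\beta^4.$$

Formula (1) now gives $\mathbf E|\mathcal Xx|^2\le C\eta^{-4}\beta^2$, the first bound in (6). The second follows because $\mathbf E|\sum_ia_i(a_i\cdot x)|^2\le2\beta+4\beta^2$. The third follows from the same integrals and the identity $T^{+p}-T=-aa^\top+\sum_jX_{pp_j}$.

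Finally, $X_{pp_j}-a_ja_j^\top=\Pi_{pp_j}-(I-aa^\top)$ and $a^\top(I-aa^\top)=0$. Therefore

$$a^\top T^{+p}x=a^\top\mathcal Xx+\sum_{j:\ p_j\text{ close to }p,\ r_j<r}\big(a-(a\cdot a_j)a_j\big)\cdot x.\tag{8}$$

**Step 3: combining the blocks.** For $\omega\in[0,1]$, put $\beta_0=\varepsilon$ and $\beta_l=\varepsilon^{(3/2)^{l-\omega}}$ for $l\ge1$. Let $T_l$ be the map of the block $(\beta_{l+1},\beta_l]$. These maps are independent, and almost surely all but finitely many equal $I$. Define

$$x_l=T_{l-1}\cdots T_0\,\theta,\qquad W_l=\cdots T_{l+1}T_l,\qquad v_\omega=W_0\theta,\qquad v=\int_0^1v_\omega\,d\omega.$$

We have $\sum_{k\ge l}\sqrt{\beta_k}\le C\sqrt{\beta_l}$. By (6), independence and the triangle inequality in $L^2$,

$$\mathbf E|(W_l-I)x|^2\le C\beta_l|x|^2,\qquad\mathbf E|x_l|^2\le C.\tag{9}$$

This proves the first part of (4).

The points with $r>\varepsilon$ are independent of $v$. Their contribution to $\mathbf E\,v^\top\tilde Hv$ is

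$$\mathbf E\int\frac{(a\cdot v)^2}{\max(\varepsilon,\sigma)}\,d\nu\le\frac C\varepsilon.$$

By Mecke's formula, the other points contribute

$$\int_0^\varepsilon\|a\cdot v^{+p}\|_r^2\,\frac{dr}{r^2},\qquad\text{where }\|g\|_r^2=\int\mathbf E\,g^2\,\nu_r(dz).\tag{10}$$

**Step 4: bounding (10).** Fix $r$ and $\omega$, and let $l$ be the block containing $r$. Then $\beta_l\le r^{2/3}$. We have

$$a\cdot v_\omega^{+p}=a^\top(W_{l+1}-I)T_l^{+p}x_l+a^\top T_l^{+p}x_l.$$

Split $T_l^{+p}$ as $T_l+(T_l^{+p}-T_l)$. By (6) and (9), the first term has squared norm at most $C\beta_{l+1}$.

For the second term, use (8). By (6), $\|a^\top\mathcal Xx_l\|_r^2\le C\beta_l^{7/4}\le Cr^{7/6}$.

It remains to bound the sum over close points. These points have total intensity at most $4r$. By the symmetry of $\nu$, it suffices to consider $\gamma>0$. Then $a-\gamma a'=(a-a')+(1-\gamma)a'$, with $(1-\gamma)^2\le\eta^4\le r^{1/6}$. Since $\sigma,\sigma'<r$, we also have $\delta\le4r^{1/24}$. Put

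$$N_{2,r}=\iint\mathbf I[\delta\le4r^{1/24}]\,(a-a')(a-a')^\top d\nu\,d\nu.$$

The sum over close points then has squared norm at most $Cr(\mathbf E\,x_l^\top N_{2,r}x_l+r^{1/6})$. Since $4\varepsilon^{1/24}\le1/16$,

$$N_{2,r}\preceq N_2\preceq I,\qquad\int_0^\varepsilon N_{2,r}\,\frac{dr}r\preceq24N_2\preceq24I.\tag{11}$$

Using (9) to replace $x_l$ by $v_\omega=W_lx_l$, we obtain

$$\|a\cdot v_\omega^{+p}\|_r^2\le C\big(\beta_{l+1}+r^{7/6}+r\,\mathbf E\,v_\omega^\top N_{2,r}v_\omega\big).$$

The term $\beta_{l+1}$ would cost a constant per block in (10). Averaging over $\omega$ removes this cost. For fixed $r$ and uniform $\omega$, we have $\beta_{l+1}=r^{(3/2)^U}$ with $U$ uniform on $[0,1]$. Hence

$$\int_0^1\sqrt{\beta_{l+1}}\,d\omega\le\frac{5\sqrt r}{\log(1/r)}.$$

Minkowski's inequality gives

$$\|a\cdot v^{+p}\|_r^2\le C\Big(\frac r{\log^2(1/r)}+r^{7/6}+r\int_0^1\mathbf E\,v_\omega^\top N_{2,r}v_\omega\,d\omega\Big).$$

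Integrating against $dr/r^2$ and using (11), we see that (10) is at most $C$. This proves (4). ∎

### 4.5 A Matching Lower Bound

Suppose now that $\operatorname{tr}K\le1$, and return to the original coordinates. Let $\chi(w)=(1-|w|^2)_+$. Let $\pi$ be the prior whose density with respect to $\mathcal N(0,K/16)$ is proportional to $\chi^4$. By Jensen's inequality, the normalizing constant is at least $(15/16)^4>1/2$. Hence $\mathbf E_\pi ww^\top\preceq K$ and $\mathbf E_\pi\chi^{-2}\le2$.

**Proposition 7.** *Let $w\sim\pi$. For every $\theta\in\mathbb R^d$ and every real statistic $\hat t$, possibly randomized,*

$$\mathbf E(\theta\cdot w-\hat t)^2\ge c\,\|\theta\|_{\Gamma_K}^2,\qquad\Pr\big(|\theta\cdot w-\hat t|\ge c\,\|\theta\|_\Sigma\big)\ge\tfrac12.$$

The proof is an integration by parts of van Trees type [22], along a vector field that avoids crossing the sample hyperplanes. The bound on its Jacobian is a leverage argument familiar from barrier methods [23].

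*Proof.* We may assume that $\theta\ne0$ and $|\hat t|\le|\theta|$. First let $\tau>0$, and condition on the inputs and on the learner's randomness. For $L\ge0$, put

$$A(w)=K^{-1}+L\theta\theta^\top+H(w),\qquad V(w)=A^{-1}\theta.$$

Then $V^\top AV=\theta\cdot V$. Let $s_i=w\cdot u_i-b_i$ and $\alpha_i=u_i/\sqrt{s_i^2+\tau^2}$. The Jacobian of $V$ is

$$DV=A^{-1}\sum_i\gamma_i\alpha_i\alpha_i^\top,\qquad\gamma_i=\frac{2s_i\,(\alpha_i\cdot V)}{\sqrt{s_i^2+\tau^2}}.$$

The matrix $M_{ij}=\alpha_i^\top A^{-1}\alpha_j$ satisfies $0\preceq M\preceq I$, so $\sum_jM_{ij}^2\le1$. Thus

$$\operatorname{tr}\big((DV)^2\big)=\sum_{i,j}\gamma_i\gamma_jM_{ij}^2\le\sum_i\gamma_i^2\le4\,\theta\cdot V.$$

Write the density of $\pi$ as $e^{-U}$. Since $K\preceq I$, we have $\nabla^2U\preceq40\chi^{-2}K^{-1}$. Let $\nabla^*V=V\cdot\nabla U-\operatorname{div}V$. Direct differentiation gives

$$(\nabla^*V)^2=V^\top(\nabla^2U)V+\operatorname{tr}\big((DV)^2\big)+\nabla^*\big[(\nabla^*V)V+(DV)V\big].$$

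The last term has zero mean under $\pi$, because its boundary flux is $O(\chi^3)$. Hence $\mathbf E(\nabla^*V)^2\le C\,\mathbf E[\chi^{-2}\theta\cdot V]$.

The likelihood $q=\prod_iF(y_is_i/\tau)$ is $C^1$ in $w$, and its gradient vanishes where $q=0$. The assumptions on $F$ give

$$\mathbf E\big[(V\cdot\nabla\log q)^2\,\big|\,w\big]\le C\sum_i(\alpha_i\cdot V)^2\le C\,\theta\cdot V.$$

Let $\psi$ be Lipschitz. Integrate the divergence of $\psi(\theta\cdot w-\hat t)\,q\,e^{-U}V$ over the ball, sum over the labels, and remove the conditioning. Cauchy–Schwarz yields

$$\mathbf E\big[\psi'(\theta\cdot w-\hat t)\,\theta\cdot V\big]\le C\sqrt{\mathbf E\,\psi(\theta\cdot w-\hat t)^2}\ \sqrt{\mathbf E[\chi^{-2}\theta\cdot V]}.\tag{12}$$

This extends to $\tau=0$ by dominated convergence. Indeed, as $\tau\downarrow0$, the labels almost surely become the noiseless ones and $V$ converges, while $0\le\theta\cdot V\le\theta^\top K\theta$.

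Let $g=\theta^\top(K^{-1}+H(w))^{-1}\theta$, so that $\theta\cdot V=g/(1+Lg)$. Given $u$ and $|w|\le1$, the quantile of $|w\cdot u-b|$ at level $x$ lies in $[2x/\kappa,4\kappa x]$. Coupling by quantiles gives $cH(0)\preceq H(w)\preceq CH(0)$, and hence $\mathbf E[g|w]\asymp\|\theta\|_{\Gamma_K}^2$. Taking $L=0$ and $\psi(x)=x$ in (12) proves the first claim.

By Proposition 6, we can choose $L=C/\|\theta\|_\Sigma^2$ with $\Pr(g\ge1/L)\ge3/4$. Let $\psi$ clip its argument to $[-r,r]$. Then (12) gives

$$\frac1{2L}\Big(\Pr\big(|\theta\cdot w-\hat t|<r\big)-\frac14\Big)\le\frac{Cr}{\sqrt L}.$$

Taking $r=c/\sqrt L$ proves the second claim. ∎

*Proof of Theorem 3.* Let $\operatorname{tr}K\le1$. Apply the first claim of Proposition 7 to $\hat t=\theta\cdot\hat w$, with $\hat w$ from Proposition 5. This gives $\Gamma_K\preceq C\Sigma$. With Proposition 6, we have

$$c\,\Sigma\preceq\Gamma_K\preceq C\,\Sigma.\tag{13}$$

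*Lower bound.* For any learner $\hat h$ and any $u$, apply the second claim of Proposition 7 with $\theta=u$ and $\hat t=t_{\hat h}(u)$. By Lemma 1 and (13), the excess risk averaged over $\pi$ is at least $c\,\mathbf E_t\ell(\|u\|_{\Gamma_K})$. Now take the supremum over $K$.

*Upper bound.* Let $\mathcal L(v,w)=\mathbf E_t\ell((v-w)\cdot u)$, and let $\mathcal W$ be a finite $\eta$-net of the unit ball. For a prior on $\mathcal W$, put $K=\frac12(\mathbf E\,ww^\top+I/d)$. Proposition 5, Jensen's inequality and (13) give $\mathbf E\,\mathcal L(\hat w,w)\le C\Delta_m$.

Since $\ell(s+t)\le2\ell(s)+2\ell(t)$, replacing $\hat w$ by its $\mathcal L$-closest point in $\mathcal W$ costs a factor of at most $4$. The risk vectors of randomized $\mathcal W$-valued estimators form a bounded convex subset of $\mathbb R^{\mathcal W}$. By the minimax theorem, one of these estimators has risk at most $C\Delta_m+\eta$ at every point of $\mathcal W$.

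Moving $w$ by $\eta$ changes $\mathcal L$ by at most $\eta$, and the law of $S$ by at most $Cm\eta$ in total variation. Lemma 1 gives $\mathfrak M_m\le C(\Delta_m+m\eta)$. Let $\eta\to0$. ∎

### 4.6 Unlabelled Samples and Two Examples

**Proposition 8.** *Let $\varepsilon\in(0,1)$ and $J=\lceil d\log(6m/\varepsilon)/\varepsilon^2\rceil$. There is a learner that knows neither marginal and has excess target risk at most $C(\Delta_m+\varepsilon)$ for every $|w|\le1$. It uses $m$ source labels, $mJ$ source inputs and $J$ target inputs.*

*Proof.* Take the net above with $\eta=\varepsilon/m$ and $|\mathcal W|\le(3/\eta)^d$. Let $\hat{\mathcal L}$ be the empirical version of $\mathcal L$ on the target inputs. Insert the block of labelled inputs at a uniform random position among $J-1$ unlabelled blocks of size $m$.

Without using the labels or this position, choose randomized rules $\hat w_j:\{\pm1\}^m\to\mathcal W$ that minimize

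$$\max_{w\in\mathcal W}\ \frac1J\sum_{j=1}^J\mathbf E_w\big[\hat{\mathcal L}(\hat w_j,w)\ \big|\ \text{inputs of block }j\big].$$

The expectation is over the labels that $w$ would generate and over the rule's randomness. Then apply the rule of the labelled block.

By Hoeffding's maximal inequality, $\mathbf E\max_{\mathcal W^2}|\hat{\mathcal L}-\mathcal L|\le C\varepsilon$. By the same inequality, the estimator from the proof of Theorem 3 has expected objective at most $C(\Delta_m+\varepsilon)$. The minimizer does at least as well.

Given all the inputs, the labelled position is uniform. The learner therefore has risk at most $C(\Delta_m+\varepsilon)$ on $\mathcal W$. Passing to the whole ball costs $Cm\eta=C\varepsilon$. ∎

We make no claim of computational efficiency for these learners. In the following examples, $\tau=0$ and $\kappa=1$.

**Worst-case comparisons do not determine the risk.** Let $\mu_s$ be uniform on the sphere and $m\ge d^{3/2}$. For $K=k_0I$ with $k_0\in\{1/d,1\}$, the map of Lemma 4 preserves multiples of $I$. With $\Sigma=s^2I$, Equation (2) reads

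$$1=s^2/k_0+ns/d+\gamma_d(ns)^2,$$

where $0\le\gamma_d\le C/d^2$ by Chebyshev's inequality. Hence $s\asymp d/m$. Proposition 5 with $K=I$ and Proposition 7 with $K=I/d$ give $\mathfrak M_m\asymp(d/m)\,\mathbf E_t|u|$.

If $\mu_t$ is the projection of $\mu_s$ onto $k$ coordinates, then $\mathfrak M_m\asymp\sqrt{dk}/m$. Yet the largest ratio of target risk to source risk over $\{h_v:|v|\le1\}$ equals $1$ for every $k$. The divergence $\chi^2(P_t\|P_s)$ is infinite for every $k<d$.

**Pairs change the rate.** Let $\mu_s$ be uniform on the vectors $(e_i\pm e_0)/\sqrt2$, for $1\le i\le k$ with $k$ large. Let $\mu_t$ be the point mass at $e_0$. Write $h_i^\pm$ for the sums of $b^{-2}$ over the examples of each type. Then

$$\big(e_0^\top H(0)^{-1}e_0\big)^{-1}=\sum_i\frac{2h_i^+h_i^-}{h_i^++h_i^-}\asymp\sum_i\min(h_i^+,h_i^-).$$

As $m\to\infty$, the variables $(k/m)^2h_i^\pm$ converge to independent $\frac12$-stable variables. Each limiting minimum has a tail of order $1/t$. By truncation, their sum is of order $k\log k$ with probability at least $0.9$.

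Theorem 3 with $K=I/d$, and Propositions 5 and 6 with $K=I$, now give

$$\mathfrak M_m\asymp\frac1m\sqrt{\frac k{\log k}}\qquad\text{for large }m.$$

Equation (2) without $N_2$ would give $\sqrt k/m$. The logarithm has the same origin as the one found by Woodroofe [24] for location families whose density vanishes linearly at an endpoint.

### 4.7 On the Control of the Unknown Term $\lambda_\rho$

**Theorem 9.** *Let $\tau=0$, let $\hat w$ be the estimator of Proposition 5 for $K=I$, and let $\rho=\mathcal N(\hat w,\Gamma_I)$. This posterior does not depend on the target. For every $|w|\le1$ and every $\kappa$-regular target,*

$$\mathbf E\,R_{P_t}(G_\rho)\asymp\mathbf E\,\mathrm d_t(\rho),\qquad\mathbf E\,\lambda_\rho\le C\,\mathbf E\big[R_{P_s}(G_\rho)+\operatorname{dis}_\rho\big].$$

*If $\operatorname{tr}\Gamma_I\le1$, then $\mathbf E\,R_{P_t}(h_{\hat w})\le C\,\mathfrak M_m$ for all these targets. Here $h_{\hat w}$ is the majority vote of $\rho$.*

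*Proof.* Since $ww^\top\preceq I$, Proposition 5 applies to the point mass at $w$. Put $s=\|u\|_{\Gamma_I}\le1$. With Proposition 6, we get $\mathbf E((\hat w-w)\cdot u)^2\le Cs^2$. Lemma 1 then gives $\mathbf E\,R_{P_t}(G_\rho)\le C\,\mathbf E_ts$.

With probability at least $1/2$, we have $|(\hat w-w)\cdot u|\le Cs$. On this event, the thresholds of two independent voters fall on opposite sides of the interval $[w\cdot u-s,\,w\cdot u+s]\subset[-2,2]$ with probability at least $c$. Hence $\mathbf E\,\mathrm d_t(\rho)\ge c\,\mathbf E_ts$. Since $\mathrm d_t(\rho)\le2R_{P_t}(G_\rho)$, the first claim follows.

The second claim follows from the first, because $\lambda_\rho\le R_{P_t}(G_\rho)+R_{P_s}(G_\rho)$ and $\mathrm d_t(\rho)\le2R_{P_s}(G_\rho)+\operatorname{dis}_\rho$.

Finally, let $\Sigma$ be the fixed point for $K=I$. If $\operatorname{tr}\Gamma_I\le1$, then $K'=\Sigma/C$ has trace at most $1$ for a suitable $C\ge1$. Proposition 6 gives $\Gamma_{K'}\succeq c\Sigma$. Therefore

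$$\mathbf E\,R_{P_t}(h_{\hat w})\le C\,\mathbf E_t\|u\|_\Sigma\le C\Delta_m\le C\,\mathfrak M_m.\qquad∎$$

For this posterior, the term $\lambda_\rho$ can be removed from Theorem 2, in expectation and at the price of a constant factor. No density ratio between $\mu_t$ and $\mu_s$ is needed. In this model, poor transfer therefore shows up in the expected disagreement on unlabelled target data.

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[2] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.

[3] P. Germain, A. Habrard, F. Laviolette, E. Morvant. A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. *ICML*, 2013.

[4] P. Germain, A. Habrard, F. Laviolette, E. Morvant. An improvement to the domain adaptation bound in a PAC-Bayesian context. arXiv, 2015.

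[5] P. Germain, A. Habrard, F. Laviolette, E. Morvant. A new PAC-Bayesian perspective on domain adaptation. *ICML*, 2016.

[6] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[7] S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[8] A. Chen, Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

[9] J. Ge, S. Tang, J. Fan, C. Ma, C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.

[10] R. Pathak, M. J. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

[11] Y. Liu, H. Zhang, Q. Chen, C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047.

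[12] D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

[13] J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

[14] K. Hirano, J. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, 2003.

[15] Y. Lin, R. Martin, M. Yang. On optimal designs for non-regular models. arXiv:1802.10024.

[16] A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 2000.

[17] A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

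[20] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[21] A. K. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 1987.

[22] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[23] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[24] M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 1972.
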